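# Capacity and minimax risk in Gaussian white noise with an arbitrary variance function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation under $\mathbb L^p$ loss over a ball of the Sobolev space $W^{s,\pi}$ on the $d$-dimensional unit cube, in heteroscedastic white noise, for $1\le p,\pi<\infty$ and $s>d(1/\pi-1/p)_+$. For every known measurable variance function $v$ with values in $(0,\infty]$, and every noise level, we determine the minimax risk up to constants depending only on $d,s,\pi,p$. The formula involves one number for each dyadic cube. For $s\le1$, this number is Molchanov's capacitary functional of $v^{-2}$. An example with $s\pi<d$ shows that using the mass of $v^{-2}$ instead gives a wrong exponent. We deduce that the minimax risk either vanishes or is at least of order $n^{-sp/(2s+d)}$. For $p<\pi(1+2s/d)$, we give a necessary and sufficient condition on $v$ for this rate to hold.

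Minimax, heteroscedastic Gaussian noise, Sobolev spaces, capacity, bounded variation, thresholding.

Primary: 62G08, Secondary: 62C20, 31C15, 46E35.

## 1 Introduction

Let $\Omega=[0,1)^d$ and suppose that we observe

$$dY(x)=f(x)\,dx+\frac1{\sqrt n}\,v(x)\,dW(x),\qquad x\in\Omega. \tag{1}$$

Here $W$ is a Brownian sheet, $n>0$, and the variance function $v:\Omega\to(0,\infty]$ is known and measurable. Nothing is observed where $v=\infty$. We are interested in the minimax risk

$$\mathcal R_n=\inf_{\hat f}\ \sup_{\|f\|_{s,\pi}\le1}\mathbb E_f\|\hat f-f\|_p^p$$

over the unit ball of the Sobolev space $W^{s,\pi}$. Throughout the paper we assume that

$$1\le p,\pi<\infty,\qquad s':=s-d\Big(\frac1\pi-\frac1p\Big)_+>0, \tag{2}$$

which ensures that the ball is compact in $\mathbb L^p$. A ball of radius $L$ has risk $L^p\mathcal R_{nL^2}$.

For constant $v$ the rates are classical; see Nemirovski (1985) and Donoho, Johnstone, Kerkyacharian and Picard (1995). In the *dense zone* $p<\pi(1+2s/d)$, the risk has the usual order $n^{-\alpha p}$, where

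$$\alpha=\frac{s}{2s+d}.$$

In the complementary *sparse zone* it is larger and contains a logarithm.

A non-constant $v$ models regression with an uneven design or uneven errors (Brown and Low (1996)). For $d=1$ and $p\le\pi$, Chesneau (2005) obtains the usual rate over Besov balls when $v\in\mathbb L^{\max(\pi,2)}$ and $1/v\in\mathbb L^2$. He asks whether this rate survives for other functions $v$. With $v(x)=x^{-\sigma/2}$ he shows that it may not, by bounds which match for $p=\pi$. He then follows Kerkyacharian and Picard (2004) and passes to warped function classes under a Muckenhoupt condition.

Over ordinary classes, Antoniadis, Pensky and Sapatinas (2014) and Pensky (2013) treat finitely many singularities of prescribed shape, in dimension one and under $\mathbb L^2$ loss. Their bounds match up to a logarithm for polynomial singularities. Gaïffas (2009) and Zamolodtchikov (2026) study uneven designs over Hölder classes. Pathak, Wainwright and Xiao (2024) give a variational formula for ellipsoids under quadratic loss, which is the Hilbertian case $p=\pi=2$. For classes of discontinuous functions, Hu, Green and Tibshirani (2022) study bounded variation under a regular random design, and Talwai and Simchi-Levi (2024) use capacitary means in Dirichlet spaces under volume doubling. Outside the Hilbertian case, we know of no published matching bounds over these Sobolev balls for an arbitrary $v$.

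Our study has three parts.

First, we determine $\mathcal R_n$ for every $v$, every $n$ and all parameters satisfying (2), up to constants that depend only on $d,s,\pi,p$ (Theorem 3.1). There is no doubling, Muckenhoupt or integrability assumption, and no logarithmic gap in either zone. The answer is the solution of a scalar inequality, in which each dyadic cube $Q$ enters through a single number $m(Q)$.

Second, we identify this number in the main cases. One might expect it to be the mass $\int_Qv^{-2}$, and this is correct for $d/\pi<s\le1$. For general $s\le1$, it is the mass that remains after the worst set of small capacity has been removed from $Q$ (Theorem 4.1). This is the functional that Molchanov (1953) introduced to decide whether a Schrödinger operator has discrete spectrum. We exhibit one variance function for which the masses predict a polynomial rate, while the true risk has a smaller exponent if $d/2<s\pi<d$ and does not tend to zero if $s\pi<d/2$ (Theorem 4.2, for $p=\pi$ and $s\le 1$).

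Third, we answer Chesneau's question for these classes. Either $\mathcal R_n=0$ for all $n$, or $\mathcal R_n$ is at least of order $n^{-\alpha p}$. In the dense zone, $\mathcal R_n=O(n^{-\alpha p})$ if and only if $v$ belongs to $\mathbb L^q(U)$, for an explicit exponent $q$ and a set $U$ determined by $v$ (Theorem 5.1).

Our classes are the Sobolev spaces, the spaces of bounded variation, and the Besov spaces $B_{s,\pi,\pi}$ with non-integer $s$. We do not treat other values of the third Besov index. Our estimators depend on $v,s,\pi,p$ and the radius, so they are not adaptive.

Several ingredients come from earlier work. The local estimators use the duality between estimation and optimal recovery of Donoho (1994). The partitions are in the spirit of Birman and Solomyak (1967), the nonlinear rule is related to that of Lepski, Mammen and Spokoiny (1997), and the sparse priors follow Donoho and Johnstone (1994). The comparison between Poincaré inequalities and capacities is due to Molchanov and Maz'ya; see Maz'ya (2011) and Maz'ya and Shubin (2005).

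Section 2 introduces the tools and Section 3 proves the main theorem. Section 4 deals with capacity and Section 5 with the usual rate. Section 6 transfers the main theorem to regression with fixed design. The technical lemmas are proved in Section 7.

## 2 Observations, function spaces and the information of a cube

### 2.1 Observations

We use the conventions $0\cdot\infty=0$ and $1/\infty=0$. Let $\mathcal G$ be the space of bounded measurable functions $g$ with $gv\in\mathbb L^2$. Model (1) means that we observe

$$Y(g)=\int gf+n^{-1/2}\int gv\,dW,\qquad g\in\mathcal G.$$

Suppose that $\Delta^2=n\int(f_1-f_0)^2/v^2$ is finite. Passing from $f_0$ to $f_1$ then amounts to a Cameron–Martin shift of $W$ of norm $\Delta$. Hence testing $f_0$ against $f_1$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\Delta,1)$.

### 2.2 Function spaces

Put $k=\lceil s\rceil-1$. Let $G$ be $\mathbb R^d$ or the interior of a cube. If $s$ is an integer, set

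$$[f]_G^\pi=\sum_{|\beta|=s}\int_G|D^\beta f|^\pi.$$

For $\pi=1$, we allow the derivatives to be measures and use their total variations. If $s$ is not an integer, set

$$[f]_G^\pi=\sum_{|\beta|=k}\iint_{G\times G}\frac{|D^\beta f(x)-D^\beta f(y)|^\pi}{|x-y|^{d+(s-k)\pi}}\,dx\,dy.$$

The space $W^{s,\pi}(G)$ consists of the functions $f\in\mathbb L^\pi(G)$ with $[f]_G<\infty$. On $\Omega$ we use the norm $\|f\|_{s,\pi}=\|f\|_\pi+[f]_\Omega$.

Let $\mathcal D_j$ be the partition of $\Omega$ into half-open dyadic cubes of side $2^{-j}$. For $Q\in\mathcal D_j$, put

$$\|f\|_{r,Q}=\Big(\frac1{|Q|}\int_Q|f|^r\Big)^{1/r},\qquad A_Q=2^{-j(s-d/\pi)},\qquad b_Q(f)=A_Q[f]_Q.$$

Thus $b_Q(f)$ is the seminorm of $f$ after $Q$ has been rescaled to $\Omega$. Let $\Pi_Q$ be the $\mathbb L^2(Q)$ projection onto the polynomials of degree at most $k$, extended to $\mathbb L^1(Q)$.

**Property 2.1.**

(a) *If the $Q_i$ are disjoint subcubes of $Q$, then $\sum_i[f]_{Q_i}^\pi\le[f]_Q^\pi$.*

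(b) *The space $W^{s,\pi}(\Omega)$ embeds compactly in $\mathbb L^p$, and the seminorm is lower semicontinuous for $\mathbb L^1$ convergence. Moreover, $\|f-\Pi_Qf\|_{r,Q}\le Cb_Q(f)$ for $r\in\{1,p,\pi\}$.*

(c) *Multiplication by a fixed smooth function with compact support in the interior of $\Omega$ is bounded from $W^{s,\pi}(\Omega)$ to $W^{s,\pi}(\mathbb R^d)$.*

(d) *If the $\phi_i$ have disjoint compact supports, then $[\sum_i\phi_i]_{\mathbb R^d}^\pi\le2^{\pi-1}\sum_i[\phi_i]^\pi_{\mathbb R^d}$.*

Points (a) and (d) follow from the definitions. For (d), note that at most two terms contribute to each difference. Points (b) and (c) are standard; see Maz'ya (2011), Leoni (2023) and Ambrosio, Fusco and Pallara (2000). If $Q$ is a child of $R$, point (b) gives

$$\|\Pi_Qf-\Pi_Rf\|_{\infty,Q}=\|\Pi_Q(f-\Pi_Rf)\|_{\infty,Q}\le Cb_R(f). \tag{3}$$

### 2.3 The information of a cube

**Definition 2.1.** *For $\gamma\ge0$ and a dyadic cube $Q$, let*

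$$\mathcal K_\gamma(Q)=\{f\in W^{s,\pi}(Q):\ \|f\|_{1,Q}=1,\ b_Q(f)\le\gamma\},\qquad m_\gamma(Q)=\inf_{f\in\mathcal K_\gamma(Q)}\int_Q\frac{f^2}{v^2}.$$

*A function $m$ on the dyadic cubes, with values in $[0,\infty]$, is an **information function** if $c_1m_\Gamma\le m\le c_2m_\gamma$ for some positive constants $c_1,c_2,\gamma,\Gamma$.*

The basic choice is $m=m_1$. The wider definition will let us use more explicit expressions.

By Property 2.1(b), $\mathcal K_\gamma(\Omega)$ is bounded in $W^{s,\pi}$ and compact in $\mathbb L^1$. Fatou's lemma then shows that the infimum is attained. Compactness also gives uniform integrability. Since $\int_{\{|f|\ge1/2\}}|f|\ge1/2$ on $\mathcal K_1(\Omega)$, rescaling yields a constant $c_0>0$ such that

$$|\{x\in Q:|f(x)|\ge1/2\}|\ge c_0|Q|,\qquad f\in\mathcal K_1(Q). \tag{4}$$

**Remark 2.1.** From now on $m$ is an information function. The constants $c,C$ may change from line to line. They depend only on $d,s,\pi,p$ and the constants of Definition 2.1, except in the examples.

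The next two lemmas, proved in the Appendix, show that $(nm(Q))^{-1/2}$ is the noise level on $Q$ for both upper and lower bounds.

**Lemma 2.1.** *Let $0<\mu<\infty$ with $\mu\le m(Q)$. There is a linear estimator $\hat P_Q$, with values in the polynomials of degree at most $k$, such that for all $f\in W^{s,\pi}(\Omega)$,*

$$\|\hat P_Q-\Pi_Qf\|_{\infty,Q}\le C\big(b_Q(f)+\xi_Q\big),\qquad\mathbb P(\xi_Q>u)\le Ce^{-n\mu u^2}\quad(u>0),$$

*where $\xi_Q\ge0$ depends only on the noise.*

**Lemma 2.2.** *If $m(Q)<\infty$, there is a function $\phi_Q$, with compact support in the interior of $Q$, such that*

$$\|\phi_Q\|_{p,Q}=1,\qquad\|\phi_Q\|_\pi+[\phi_Q]_{\mathbb R^d}\le\frac C{A_Q},\qquad\int\frac{\phi_Q^2}{v^2}\le Cm(Q).$$

## 3 Minimax study for an arbitrary variance function

For $0<\rho\le1$, let $J=J(\rho)$ be the smallest integer $j\ge0$ with $2^{-js'}\le\rho$. If $p\ne\pi$, put

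$$t_j=\big(\rho^p2^{js\pi}\big)^{1/(p-\pi)},\qquad S_n(\rho)=\sum_j2^{-jd}t_j^p\sum_{Q\in\mathcal D_j}\exp\big(-nt_j^2m(Q)\big). \tag{5}$$

The sum runs over all $j\ge0$ when $p<\pi$, and over $0\le j\le J$ when $p>\pi$. If $p=\pi$, put

$$S_n(\rho)=2^{-Jd}\sum_{Q\in\mathcal D_J}\big(nm(Q)\big)^{-p/2}. \tag{6}$$

Our main result is the following.

**Theorem 3.1.** *Assume (2). Let $v:\Omega\to(0,\infty]$ be measurable, let $m$ be an information function, and let $n>0$. Define*

$$\rho_n=\inf\{\rho\in(0,1]:\ S_n(\rho)\le\rho^p/3\},$$

*with $\rho_n=1$ if this set is empty. Then*

$$c\,\rho_n^p\le\mathcal R_n\le C\,\rho_n^p.$$

*For $m=m_1$, the constants depend only on $d,s,\pi,p$. If $p\le\pi$, the upper bound also holds for the minimax risk of linear estimators.*

**Remark 3.1.** For $v=1$ we may take $m(Q)=|Q|$, by (4). In the sparse zone, the last level then dominates (5), and $S_n(\rho)\asymp\rho^p2^{Jd}\exp(-nt_J^22^{-Jd})$. This gives the known rate $\rho_n\asymp(\ln n/n)^{s'/(2s+d-2d/\pi)}$. The dense zone is discussed in Section 5.

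### 3.1 Proof of Theorem 3.1: upper bound and lower bound

Write $\kappa=\rho^p$. If $p\ne\pi$ and $Q\in\mathcal D_j$, put $t_Q=t_j$ and $w_Q=w_j=2^{-jd}t_j^p$. For a family $\mathcal B$ of cubes, put $w(\mathcal B)=\sum_{Q\in\mathcal B}w_Q$. The definition of $t_j$ is equivalent to

$$w_Q=|Q|t_Q^p=\kappa\,(t_Q/A_Q)^\pi. \tag{7}$$

We shall use the following elementary facts.

- If $p<\pi$, then $t_j$ decreases geometrically. Moreover, $w_0\ge1$, $t_J\le\rho$, and $\sum_{Q\subset R}w_Q\le Cw_R$ for every dyadic cube $R$.
- If $p>\pi$, then $w_j=\kappa(\rho2^{js'})^{p\pi/(p-\pi)}$. Both $t_j$ and $w_j$ increase geometrically, and $w_0\le\kappa\le w_J\le C\kappa$.

#### 3.1.1 Upper bound

**Theorem 3.2.** *If $S_n(\rho)\le\rho^p/3$, then some estimator has risk at most $C\rho^p$ over the unit ball. It is linear if $p\le\pi$.*

*Proof of Theorem 3.2.* Fix $f$ in the unit ball and write $b_Q=b_Q(f)$. Lemma 2.1 and Property 2.1(b) give

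$$\int_Q|\hat P_Q-f|^p\le C|Q|\,(b_Q^p+\xi_Q^p),\qquad\mathbb E\,\xi_Q^p\le C(n\mu)^{-p/2}. \tag{8}$$

*The case $p=\pi$.* Here $m(Q)>0$ for all $Q\in\mathcal D_J$. Apply Lemma 2.1 with $\mu=\min(m(Q),T)$, and set $\hat f=\sum_{Q\in\mathcal D_J}\hat P_Q1_Q$. By (8), the risk is at most

$$C2^{-Jsp}\sum_{Q\in\mathcal D_J}[f]_Q^p+CS_n(\rho)+C(nT)^{-p/2}.$$

For large $T$, this is at most $C\kappa$.

*The case $p<\pi$.* Call $Q$ *blind* if $nt_Q^2m(Q)<1$. The blind cubes have total weight at most $eS_n(\rho)<\kappa$. In particular $\Omega$ is not blind, since $w_0\ge1$.

Let $\mathcal P$ consist of the maximal cubes in the family formed by $\mathcal D_J$ and the parents of blind cubes. It is a partition of $\Omega$, and by maximality none of its members is blind. Each member belongs to $\mathcal D_J$ or has a blind child, so

$$w(\mathcal P)\le t_J^p+C\kappa\le C\kappa.$$

Apply Lemma 2.1 with $\mu=1/(nt_Q^2)$, and set $\hat f=\sum_{Q\in\mathcal P}\hat P_Q1_Q$. By (7),

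$$|Q|b_Q^p\le w_Q+w_Q(b_Q/t_Q)^\pi=w_Q+\kappa[f]_Q^\pi.$$

Together with (8) and Property 2.1(a), this bounds the risk by $C(w(\mathcal P)+\kappa)\le C\kappa$.

*The case $p>\pi$.* We use only cubes of level at most $J$. Put $\mu_Q=\min(m(Q),T)$, with $T$ so large that

$$\sum_Qw_Q\exp(-nt_Q^2\mu_Q)\le\kappa/e. \tag{9}$$

Take $\hat P_Q$ from Lemma 2.1 with $\mu=\mu_Q$. If $\mu_Q=0$, put $\hat P_Q=0$ and $\xi_Q=\infty$; the conclusions of the lemma remain true. Since $w_J\ge\kappa$, (9) implies that $nt_J^2\mu_Q\ge1$ for all $Q\in\mathcal D_J$.

We construct the estimator from the top of the tree downwards. Set $\tilde P_\Omega=\hat P_\Omega$. If $Q$ is a child of $R$, set

$$\tilde P_Q=\begin{cases}\tilde P_R&\text{if }\|\hat P_Q-\tilde P_R\|_{\infty,Q}\le Kt_Q,\\ \hat P_Q&\text{otherwise,}\end{cases}$$

where $K$ is chosen below. Let $\hat f=\sum_{Q\in\mathcal D_J}\tilde P_Q1_Q$. In all cases,

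$$\|\tilde P_Q-\hat P_Q\|_{\infty,Q}\le Kt_Q. \tag{10}$$

Call $Q$ *loud* if $b_Q>t_Q$ or $\xi_Q>t_Q$, and *quiet* otherwise. If $Q$ and its parent $R$ are both quiet, then Lemma 2.1, (3) and (10) give

$$\|\hat P_Q-\tilde P_R\|_{\infty,Q}\le C_1t_Q+Kt_R,$$

where $C_1$ does not depend on $K$. The ratio $t_R/t_Q$ is a constant smaller than one. We choose $K=C_1/(1-t_R/t_Q)$, so that $\tilde P_Q=\tilde P_R$ in this situation.

Let $\mathcal E$ consist of $\Omega$, the loud cubes and their children, all of level at most $J$. For $x\in\Omega$, let $Q(x)$ be the smallest member of $\mathcal E$ containing $x$. No change occurs below $Q(x)$ along the cubes containing $x$, so $\hat f(x)=\tilde P_{Q(x)}(x)$. Moreover, $Q(x)$ is quiet or has level $J$. Hence (8) and (10) yield

$$\|\hat f-f\|_p^p\le Cw(\mathcal E)+C\sum_{Q\in\mathcal D_J}|Q|b_Q^p+C\sum_{Q\in\mathcal D_J}|Q|\,\xi_Q^p1_{\{\xi_Q>t_J\}}. \tag{11}$$

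The first sum in (11) equals $2^{-Js'p}\sum_{\mathcal D_J}[f]_Q^p$, which is at most $\kappa$ because $p>\pi$. Since $nt_J^2\mu_Q\ge1$ on $\mathcal D_J$, integration of the tail of $\xi_Q$ gives

$$\mathbb E\,\xi_Q^p1_{\{\xi_Q>t_J\}}\le Ct_J^p\exp(-nt_J^2\mu_Q).$$

By (9), the second sum therefore has expectation at most $C\kappa$.

Finally,

$$w(\mathcal E)\le w_0+C\sum_{\xi_Q>t_Q}w_Q+C\sum_{b_Q>t_Q}w_Q.$$

The sum over $\xi_Q>t_Q$ has expectation at most $C\kappa$, by (9). If $b_Q>t_Q$, then (7) gives $w_Q<\kappa[f]_Q^\pi$. Every such cube contains a minimal one, and the ancestors of a cube $Q$ have total weight at most $Cw_Q$. The minimal cubes are disjoint, so Property 2.1(a) bounds the last sum by $C\kappa$. $\square$

#### 3.1.2 Lower bound

**Theorem 3.3.** *If $S_n(\rho)>\rho^p/3$, then $\mathcal R_n\ge c\rho^p$.*

We need a testing lemma, which is proved in the Appendix.

**Lemma 3.1.** *There is a constant $\delta_0>0$ with the following property. Let $\mathcal A$ be a finite family of dyadic cubes. For $Q\in\mathcal A$, let $a_Q>0$ and $0<\varepsilon_Q\le1$ satisfy $na_Q^2m(Q)\le\ln(e/\varepsilon_Q)$. Draw independent Bernoulli variables $\eta_Q$ with means $\varepsilon_Q/2$, and observe (1) with*

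$$f=f_\eta=\delta\sum_{Q\in\mathcal A}\eta_Qa_Q\phi_Q,\qquad0<\delta\le\delta_0.$$

*Then every estimator $\hat\eta$ satisfies $\mathbb P(\hat\eta_Q\ne\eta_Q)\ge\varepsilon_Q/(4e)$ for all $Q\in\mathcal A$.*

*Proof of Theorem 3.3.* For disjoint cubes and arbitrary signs, Lemma 2.2 and Property 2.1(d) give

$$\Big\|\sum\pm a_Q\phi_Q\Big\|_p^p=\sum|Q|a_Q^p,\qquad\Big\|\sum\pm a_Q\phi_Q\Big\|_{s,\pi}^\pi\le C\sum(a_Q/A_Q)^\pi. \tag{12}$$

Suppose that $\mathcal A$ is a finite disjoint family with $na_Q^2m(Q)\le1$, and put $B=\sum_{\mathcal A}(a_Q/A_Q)^\pi$. Take $\varepsilon_Q=1$ and $\delta=c\max(1,B)^{-1/\pi}$, so that every $f_\eta$ lies in the unit ball. Given $\hat f$, let $f_{\hat\eta}$ be a closest function of this family in $\mathbb L^p$. Then $\|f_{\hat\eta}-f_\eta\|_p\le2\|\hat f-f_\eta\|_p$, and Lemma 3.1 gives the Assouad bound

$$\mathcal R_n\ge c\max(1,B)^{-p/\pi}\sum_{Q\in\mathcal A}|Q|a_Q^p. \tag{13}$$

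*The case $p=\pi$.* By (6), we can choose finite numbers $a_Q\le(nm(Q))^{-1/2}$, $Q\in\mathcal D_J$, with $\sum|Q|a_Q^p=\kappa/3$. Discard those which are zero. Then $B=2^{Jsp}\kappa/3\le C$, and (13) applies.

*The case $p<\pi$.* Let $\mathcal B_i=\{Q:nt_Q^2m(Q)\le4^i\}$. We have

$$\kappa/3<S_n(\rho)\le w(\mathcal B_0)+\sum_{i\ge1}e^{-4^{i-1}}w(\mathcal B_i).$$

Since $\sum_ie^{-4^{i-1}}2^{i\pi}<\infty$, some $i\ge0$ satisfies $w(\mathcal B_i)\ge c2^{i\pi}\kappa$. The maximal cubes of $\mathcal B_i$ carry a fixed proportion of its weight. Thus $\mathcal B_i$ contains a finite disjoint family $\mathcal A$ with $w(\mathcal A)\ge c2^{i\pi}\kappa$.

Take $a_Q=2^{-i}t_Q$. By (7),

$$B=2^{-i\pi}w(\mathcal A)/\kappa\ge c,\qquad\sum_{Q\in\mathcal A}|Q|a_Q^p=2^{-ip}w(\mathcal A)\ge\kappa B.$$

Since $p<\pi$, (13) gives $\mathcal R_n\ge c\kappa$.

*The case $p>\pi$.* Here the cubes may have to be nested. Put $a_Q=t_Q$ and $\varepsilon_Q=\exp(-nt_Q^2m(Q))$. Let $\theta=w_j/w_{j+1}<1$, and fix an integer $N$ with $\theta^{N/p}\le1/3$.

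One residue class of levels modulo $N$ contributes more than $\kappa/(3N)$ to $S_n(\rho)$. Each term is at most $C\kappa$. Adding cubes from this class one at a time, we obtain a family $\mathcal A$ with $\varepsilon_Q>0$ and

$$\frac\kappa{3N}\le\sum_{Q\in\mathcal A}\varepsilon_Qw_Q\le C\kappa. \tag{14}$$

Let $\mathcal B\subset\mathcal A$. Split it into layers: $\mathcal B^0$ consists of its minimal cubes, $\mathcal B^1$ of the minimal remaining cubes, and so on. Each layer is disjoint. Each cube of $\mathcal B^{i+1}$ contains a cube of $\mathcal B^i$ that is at least $N$ levels deeper. Hence

$$w(\mathcal B^{i+1})\le\theta^Nw(\mathcal B^i)\le3^{-p}w(\mathcal B^i).$$

Apply (12) and (7) to each layer, and then use the triangle inequality. For arbitrary signs we get

$$\Big\|\sum_{\mathcal B}\pm t_Q\phi_Q\Big\|_p\ge\frac12w(\mathcal B^0)^{1/p}\ge c\,w(\mathcal B)^{1/p},\qquad\Big\|\sum_{\mathcal B}\pm t_Q\phi_Q\Big\|_{s,\pi}\le C\Big(\frac{w(\mathcal B)}\kappa\Big)^{1/\pi}. \tag{15}$$

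Draw $\eta$ as in Lemma 3.1, and put $X(\eta)=\sum\eta_Qw_Q$. By (14) and the bound $w_Q\le C\kappa$, we have $\mathbb EX^2\le C\kappa^2$. For a constant $H\ge1$, let

$$\mathcal H=\{\eta:X(\eta)\le H\kappa\},\qquad\delta=\min(\delta_0,cH^{-1/\pi}).$$

By (15), $f_\eta$ lies in the unit ball whenever $\eta\in\mathcal H$.

Given $\hat f$, choose $\hat\eta\in\mathcal H$ minimizing $\|\hat f-f_{\hat\eta}\|_p$, and put $Z=\sum w_Q1_{\{\hat\eta_Q\ne\eta_Q\}}$. Lemma 3.1 and (14) give $\mathbb EZ\ge c'\kappa$, where $c'$ does not depend on $H$. If $\eta\in\mathcal H$, then (15) gives $Z\le C\delta^{-p}\|\hat f-f_\eta\|_p^p$. If $\eta\notin\mathcal H$, then $Z\le2X(\eta)\le2X(\eta)^2/(H\kappa)$. Therefore

$$c'\kappa\le C\delta^{-p}\sup_{\|f\|_{s,\pi}\le1}\mathbb E_f\|\hat f-f\|_p^p+\frac{C\kappa}H.$$

Choosing $H$ large completes the proof. $\square$

The zero estimator has risk at most $C$. Together with Theorem 3.2, this gives the upper bound in Theorem 3.1. Theorem 3.3, applied to every $\rho<\rho_n$, gives the lower bound.

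## 4 Mass and capacity

Theorem 3.1 raises the following question.

**Question 4.1.** *Can $m(Q)$ be replaced by the mass $\int_Qv^{-2}$?*

For $s\le1$ and a measurable set $F\subset Q$, define the relative capacity

$$\operatorname{cap}_Q(F)=\inf\{\|u\|_{\pi,Q}^\pi+b_Q(u)^\pi:\ u\in W^{s,\pi}(Q),\ u\ge1\text{ a.e. on }F\}.$$

Thus $\operatorname{cap}_Q(Q)=1$. For $0<\lambda<1$, Molchanov's functional is

$$M_\lambda(Q)=\inf\Big\{\int_{Q\setminus F}v^{-2}:\ \operatorname{cap}_Q(F)<\lambda\Big\}.$$

**Theorem 4.1.** *Each of the following is an information function, with constants independent of $v$:*

(i) *$M_\lambda(Q)$, if $s\le1$ and $\lambda\in(0,1)$ is fixed;*

(ii) *$\int_Qv^{-2}$, if $d/\pi<s\le1$;*

(iii) *$m_0(Q)=\inf\{\int_QP^2/v^2:\ \deg P\le k,\ \|P\|_{1,Q}=1\}$, if $d=1$ and $s-1/\pi>k$.*

Case (iii) includes every integer $s$ when $\pi>1$. That any $\lambda<1$ works in (i) parallels the theorem of Maz'ya and Shubin (2005).

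*Proof of Theorem 4.1.* (i) Since $s\le1$, truncation and taking absolute values do not increase the seminorm.

Let $\operatorname{cap}_Q(F)<\lambda$. There is $u$ with $0\le u\le1$, $u=1$ on $F$, and $\|u\|_{\pi,Q}^\pi+b_Q(u)^\pi<\lambda$. The function $f=1-u$ vanishes on $F$ and satisfies $b_Q(f)\le1$ and $\|f\|_{1,Q}\ge1-\lambda^{1/\pi}=:1/\Gamma$. After normalizing $f$, we get $m_\Gamma(Q)\le\Gamma^2\int_{Q\setminus F}v^{-2}$.

Conversely, let $f\in\mathcal K_\gamma(Q)$ and $F=\{|f|\le1/2\}$. The function $u=2(1-|f|)$ is at least one on $F$ and has mean zero. Property 2.1(b) gives $\operatorname{cap}_Q(F)\le C\gamma^\pi$, which is smaller than $\lambda$ for small $\gamma$. Since $\int_{Q\setminus F}v^{-2}\le4\int_Qf^2/v^2$, we get $M_\lambda\le4m_\gamma$.

(ii) The embedding of $W^{s,\pi}$ in $\mathbb L^\infty$ shows that every set of positive measure has capacity at least $c$. Apply (i) with $\lambda<c$.

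(iii) Clearly $m_1\le m_0$. Lemma 4.1 below gives $m_0\le Cm_\gamma$ for small $\gamma$. $\square$

**Lemma 4.1.** *Let $d=1$ and $s-1/\pi>k$. For small enough $\gamma$ and every $f\in\mathcal K_\gamma(Q)$, there is a polynomial $P\in\mathcal K_0(Q)$ with $|f|\ge c|P|$ on $Q$.*

### 4.1 A variance function for which the masses give the wrong rate

The following construction recalls the perforated domains of Cioranescu and Murat (1982). For each $l\ge3$ and each $R\in\mathcal D_l$, let $B_R\in\mathcal D_{2l}$ be the cube at the lower corner of $R$. Call $B_R$ a *sensor* of generation $l$. Let $\Sigma$ be the union of all sensors, and take

$$v=1\text{ on }\Sigma,\qquad v=\infty\text{ elsewhere.} \tag{16}$$

Every dyadic cube then has positive mass.

**Theorem 4.2.** *Let $0<s\le1$, $p=\pi$ and $\tau=s\pi$. For the variance function (16), the minimax risk has the following order as $n\to\infty$.*

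| Range | Order of $\mathcal R_n$ | Order given by the masses in (6) |
|---|---|---|
| $\tau>d$ | $n^{-sp/(2s+2d)}$ | $n^{-sp/(2s+2d)}$ |
| $d/2<\tau<d$ | $n^{-sp/(2s+D)}$, where $D=d+\dfrac{d\tau}{2\tau-d}>2d$ | $n^{-sp/(2s+2d)}$ |
| $\tau<d/2$ | $1$ | $n^{-sp/(2s+2d)}$ |

*Proof of Theorem 4.2.* Let $j$ be large. Call $Q\in\mathcal D_j$ *free* if it meets no sensor of generation smaller than $j$. A cube that is not free lies in $\Sigma$ or is the lower-corner child of its parent. Since $|\Sigma|\le1/4$, at least a quarter of the cubes of $\mathcal D_j$ are free.

Inside $Q$, the sensors $B_R$ with $R\subset Q$ of generation $l\ge j$ have total measure $2^{-(j+l)d}$. So every $Q\in\mathcal D_j$ has mass at least $2^{-2jd}$, and every free cube has mass at most $C2^{-2jd}$. With the masses, (6) gives $S_n(\rho)\asymp(n2^{-2Jd})^{-p/2}$. This proves the last column and, by Theorem 4.1(ii), the first row.

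Now let $\tau<d$, and let $Q\in\mathcal D_j$ be free. A smooth bump shows that a sensor of generation $i$ has capacity at most $C2^{-(2i-j)(d-\tau)}$ relative to $Q$. Capacity is countably subadditive, as one sees by taking the supremum of test functions. Thus the sensors in $Q$ of generations $j,\dots,l$ have total capacity at most

$$C\sum_{i=j}^l2^{i(2\tau-d)-j\tau}. \tag{17}$$

If $\tau<d/2$, this is at most $C2^{-j(d-\tau)}$ even for $l=\infty$. Hence $M_{1/2}(Q)=0$ for large $j$. Then $S_n(\rho)=\infty$ for a fixed small $\rho$ and all $n$, which proves the third row.

Suppose that $d/2<\tau<d$. Then (17) is smaller than $1/2$ for $l=\lfloor j\tau/(2\tau-d)\rfloor-l_0$, where $l_0$ is a large constant. The later generations have measure at most $C2^{-(j+l)d}$ in $Q$. So $M_{1/2}(Q)\le C2^{-jD}$ on free cubes. Theorem 3.3, with $m=M_{1/2}$, gives the lower bound in the second row.

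For the upper bound, let $Q\in\mathcal D_j$ be arbitrary and $f\in\mathcal K_1(Q)$. We may assume that $f\ge0$. Let $R\subset Q$ have level $l$. Summing (3) along the cubes from $R$ down to $B_R$ gives

$$|\Pi_Rf-\Pi_{B_R}f|^\pi\le C2^{2l(d-\tau)}[f]_R^\pi.$$

Here the projections are means, since $k=0$. Average over the $2^{(l-j)d}$ cubes $R$ and use $[f]_Q^\pi\le2^{-j(d-\tau)}$. It follows that the mean of $f$ over the union of these sensors differs from one by at most $C2^{(j\tau-l(2\tau-d))/\pi}$.

This is at most $1/2$ for $l=\lceil j\tau/(2\tau-d)\rceil+l_0$, with $l_0$ large. By the Cauchy–Schwarz inequality,

$$m_1(Q)\ge\tfrac14\,2^{-(j+l)d}\ge c2^{-jD}.$$

Theorem 3.2, with $m=m_1$, completes the proof. $\square$

Thus the answer to Question 4.1 is negative in general. A function of the class can be altered on a set of small capacity at little cost in norm, so accurate observations on such a set say little about the rest of the cube.

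## 5 When the usual rate is preserved

**Question 5.1.** *For which variance functions does $\mathcal R_n$ have the order $n^{-\alpha p}$? Can it decrease faster?*

Let $U$ be the essential union of the sets $\{f\ne0\}$, taken over all $f\in W^{s,\pi}(\Omega)$ with $f/v\in\mathbb L^2$. That is, $U$ is the union of countably many of these sets and contains each of the others up to a null set. Put $v_U=v1_U$.

If $1/v\in\mathbb L^2$, then $U=\Omega$. If $s\pi>d$, then $U$ is, up to a null set, the set of points near which $v^{-2}$ is integrable.

**Theorem 5.1.** *Assume (2), and let $v:\Omega\to(0,\infty]$ be measurable.*

(i) *If $|U|=0$, then $\mathcal R_n=0$ for all $n$. Otherwise $\liminf_{n\to\infty}n^{\alpha p}\mathcal R_n>0$.*

(ii) *Suppose that $p<\pi(1+2s/d)$, and define $q>0$ by*

$$\frac1q=\frac1p+\frac d{2s}\Big(\frac1p-\frac1\pi\Big).$$

*Then, whether or not $\|v_U\|_q$ is finite,*

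$$c\,\|v_U\|_q^{2\alpha p}\le\liminf_{n\to\infty}n^{\alpha p}\mathcal R_n\le\sup_{n>0}n^{\alpha p}\mathcal R_n\le C\,\|v_U\|_q^{2\alpha p}.$$

*In particular, $\mathcal R_n\asymp n^{-\alpha p}$ if and only if $0<\int_Uv^q<\infty$.*

For $x\in Q\in\mathcal D_j$, put $\nu_j(x)=(|Q|/m(Q))^{1/2}$. The proof rests on the following lemma, established in the Appendix.

**Lemma 5.1.** *Let $m=m_1$. For all $j\ge0$ and $y>0$,*

$$|\{\nu_j\ge y\}|\le C|\{v_U\ge cy\}|.$$

*Moreover, $\liminf_j\nu_j\ge v_U$ almost everywhere.*

*Proof of Theorem 5.1.* Take $m=m_1$. We begin with (ii). Write $\rho=(z^2/n)^\alpha$ with $z>0$, and let $j_*$ be the real number such that $2^{-j_*s}=\rho$.

Suppose that $p\ne\pi$, and put $y_j=t_j(n2^{-jd})^{1/2}$. Direct computation gives

$$y_j=z\,r^{j-j_*},\qquad r=2^{s\pi/(p-\pi)-d/2}\ne1,\qquad t_j^p=\rho^p(y_j/z)^q.$$

Consequently,

$$\frac{S_n(\rho)}{\rho^p}=z^{-q}\int_\Omega\sum_jy_j^q\exp\Big(-\frac{y_j^2}{\nu_j(x)^2}\Big)dx. \tag{18}$$

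If $p=\pi$, then $q=p$ and

$$\frac{S_n(\rho)}{\rho^p}\asymp z^{-p}\int_\Omega\nu_J^p. \tag{19}$$

The first part of Lemma 5.1 allows us to replace $\nu_j$ by $Cv_U$ in these integrals, at the cost of a constant factor. Since $(y_j)$ is geometric, $\sum_jy_j^qe^{-y_j^2/y^2}\le Cy^q$ for all $y>0$. In both cases we obtain

$$S_n(\rho)/\rho^p\le C(\|v_U\|_q/z)^q.$$

Theorem 3.2 therefore applies when $z>C\|v_U\|_q$ and $\rho\le1$. If $\rho>1$, the zero estimator suffices. This proves the upper bound.

For the lower bound, fix $z$ and let $n\to\infty$. Then $j_*\to\infty$. If $p>\pi$, we also have $J-j_*\to\infty$, because $s'<s$. So for each fixed $y>0$ and all large $n$, the sum in (18) contains an index $j=j_*+O(1)$ with $y_j\asymp y$. The second part of Lemma 5.1 and Fatou's lemma, applied to (18) or (19), give

$$\liminf_{n\to\infty}S_n(\rho)/\rho^p\ge c(\|v_U\|_q/z)^q.$$

Theorem 3.3 thus applies for all large $n$ when $z<c\|v_U\|_q$. This proves (ii).

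We turn to (i). If $|U|=0$, Lemma 5.1 shows that $m$ is identically infinite, and hence $\rho_n=0$. If $|U|>0$, apply (ii) with $p=1$, which always lies in the dense zone. Then use $\mathbb E\|\hat f-f\|_p^p\ge(\mathbb E\|\hat f-f\|_1)^p$. $\square$

### 5.1 Remarks and examples

**Remark 5.1.** If $p\le\pi$, then $q\le p$. Thus, for our classes, the assumption $v\in\mathbb L^{\max(\pi,2)}$ of Chesneau (2005) can be weakened to $v\in\mathbb L^q$. His assumption $1/v\in\mathbb L^2$ can be weakened to $|U|>0$.

**Example 5.1.** Let $d=1$, $p\le\pi$ and $v(x)=x^{-\sigma/2}$ with $\sigma>0$. Then

$$\mathcal R_n^{1/p}\asymp\begin{cases}n^{-\alpha}&\text{if }\sigma q<2,\\ \big(n^{-1}(\ln n)^{2/q}\big)^\alpha&\text{if }\sigma q=2,\\ n^{-(s+1/p-1/\pi)/(2s+1+\sigma-2/\pi)}&\text{if }\sigma q>2.\end{cases}$$

The first case follows from Theorem 5.1. For the other two, (4) shows that $m(Q)=|Q|(\sup Q)^\sigma$ is an information function.

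If $p<\pi$, let $j_1$ be the real solution of $y_{j_1}^2=2^{j_1\sigma}$. The integral of $\exp(-y_j^2/\nu_j^2)$ is of order $\min(1,y_j^{-2/\sigma})$ for $j\ge j_1$. For $j<j_1$, it is at most $Cy_j^{-2/\sigma}\exp(-y_j^22^{-j\sigma}/2)$. If $p=\pi$, put $j_1=J$. For large $j_1$, (18) and (19) now give

$$\frac{S_n(\rho)}{\rho^p}\asymp\begin{cases}z^{-q}j_1&\text{if }\sigma q=2,\\ \big(2^{j_1(2s+1+\sigma-2/\pi)}/n\big)^{\pi/2}&\text{if }\sigma q>2.\end{cases}$$

In the first case, this ratio is of order one when $z^q\asymp\ln n$. In the second, it is of order one when $2^{j_1(2s+1+\sigma-2/\pi)}\asymp n$, and then $\rho\asymp2^{-j_1(s+1/p-1/\pi)}$. Theorems 3.2 and 3.3 give the stated rates.

For non-integer $s$ and third Besov index $\pi<\infty$, this closes the gap in Theorem 3.5 of Chesneau (2005). His lower bound has the correct exponent, and a logarithm appears at the transition.

## 6 Extension to regression with a fixed design

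Suppose that we observe

$$Y_i=f(x_i)+v_i\epsilon_i,\qquad i=1,\dots,N, \tag{20}$$

where the points $x_i\in\Omega$ and the numbers $v_i>0$ are known and arbitrary, and the $\epsilon_i$ are independent standard normal variables. DeVore, Nowak, Parhi, Petrova and Siegel (2025) study regular grids with a common noise level.

**Theorem 6.1.** *Assume (2) and $s\pi>d$. In Definition 2.1, replace $\int_Qf^2/v^2$ by $\sum_{x_i\in Q}f(x_i)^2/v_i^2$. Then Theorem 3.1 holds for model (20), with $n=1$ in (5) and (6). Its constants do not depend on $N$, the points $x_i$ or the numbers $v_i$.*

*Proof of Theorem 6.1.* Since $s\pi>d$, each set $\mathcal K_\gamma(Q)$ is compact in $C(\overline Q)$, so the new infimum is attained. The proof of Lemma 2.1 applies with the finite-dimensional Euclidean seminorm

$$\|f\|_V^2=\sum_{x_i\in Q}f(x_i)^2/v_i^2.$$

The proofs of Lemmas 2.2 and 3.1 are unchanged. Section 3.1 uses the model only through these three lemmas. $\square$

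## 7 Appendix

*Proof of Lemma 2.1.* By truncating $f/v^2$, we see that

$$\Big(\int_Qf^2/v^2\Big)^{1/2}=\sup\Big\{\int gf:\ g\in\mathcal G,\ g=0\text{ outside }Q,\ \|gv\|_2\le1\Big\}.$$

On $\mathcal K_\gamma(Q)$, the left side is at least $(\mu/c_2)^{1/2}$. Hence the sets $\{f:\int gf>\frac12(\mu/c_2)^{1/2}\}$, with $g$ as above, cover $\mathcal K_\gamma(Q)$. They are open in $\mathbb L^1(Q)$, so finitely many suffice. Let $V$ be the span of the corresponding functions $g$, and put

$$\|f\|_V=\sup\Big\{\int gf:\ g\in V,\ \|gv\|_2\le1\Big\}.$$

If $b_Q(f)<\gamma\|f\|_{1,Q}$, then $f/\|f\|_{1,Q}$ belongs to $\mathcal K_\gamma(Q)$. It follows that every $f\in W^{s,\pi}(Q)$ satisfies

$$\|f\|_{1,Q}\le Cb_Q(f)+C\mu^{-1/2}\|f\|_V. \tag{21}$$

Write $\Pi_Qf=\sum_i\ell_i(f)e_i$, where $(e_i)$ is the rescaling of a fixed orthonormal polynomial basis on $\Omega$. Then $\|e_i\|_{\infty,Q}\le C$ and $|\ell_i(f)|\le C\|f\|_{1,Q}$. By (21) and the Hahn–Banach theorem, $\ell_i=\ell_i'+\ell_i''$ with

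$$|\ell_i'(f)|\le Cb_Q(f),\qquad|\ell_i''(f)|\le C\mu^{-1/2}\|f\|_V.$$

The seminorm $\|f\|_V$ is the Euclidean norm of the integrals of $f$ against a basis of $V$ that is orthonormal for $\|gv\|_2$. Therefore $\ell_i''(f)=\int g_if$ for some $g_i\in V$ with $\|g_iv\|_2\le C\mu^{-1/2}$.

Set $\hat P_Q=\sum_iY(g_i)e_i$. Each coefficient has bias at most $Cb_Q(f)$, and its noise $Z_i$ is a centered Gaussian variable with variance at most $C/(n\mu)$. The lemma follows with $\xi_Q=c\max_i|Z_i|$, for $c$ small enough. $\square$

*Proof of Lemma 2.2.* The set $\mathcal K_\Gamma(\Omega)$ is uniformly integrable. So there is a smooth function $0\le\chi\le1$, with compact support in the interior of $\Omega$, such that $\|\chi f\|_1\ge1/2$ for all $f\in\mathcal K_\Gamma(\Omega)$.

Let $\chi_Q$ be its rescaling to $Q$, and let $f$ attain $m_\Gamma(Q)$. Set

$$\phi_Q=\frac{\chi_Qf}{\|\chi_Qf\|_{p,Q}}.$$

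The denominator is at least $1/2$, so $\int\phi_Q^2/v^2\le4m_\Gamma(Q)\le Cm(Q)$. Property 2.1(c) and rescaling give $[\phi_Q]_{\mathbb R^d}\le C/A_Q$ and $\|\phi_Q\|_\pi\le C|Q|^{1/\pi}\le C/A_Q$. $\square$

*Proof of Lemma 3.1.* Condition on all coordinates other than $\eta_Q$. The two remaining hypotheses differ by $\delta a_Q\phi_Q$. For $\delta_0$ small enough,

$$\Delta^2\le C\delta^2na_Q^2m(Q)\le2\ln(e/\varepsilon_Q).$$

Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\Delta,1)$. By Section 2.1, the error probability is at least

$$\int\min\Big(\frac12dP_0,\frac{\varepsilon_Q}2dP_1\Big)\ge\frac{\varepsilon_Q}{2e}\,P_1\Big(\frac{dP_1}{dP_0}\le\frac e{\varepsilon_Q}\Big).$$

Under $P_1$, the log-likelihood ratio has median $\Delta^2/2\le\ln(e/\varepsilon_Q)$. The last probability is therefore at least $1/2$. $\square$

*Proof of Lemma 4.1.* Rescale $Q$ to $[0,1]$. By the Sobolev embedding theorem, $f\in C^k[0,1]$ and the oscillation of $f^{(k)}$ is at most $C\gamma$.

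Set $f_0=f$. For $0\le i\le k$, let $x_i$ minimize $|f_i|$ and put $a_i=f_i(x_i)$. For $i<k$, define the divided difference

$$f_{i+1}(x)=\frac{f_i(x)-a_i}{x-x_i},$$

extended by continuity. Put $N_i(x)=\prod_{l<i}(x-x_l)$. Since $|f_i-a_i|\le2|f_i|$, induction gives

$$|f|\ge2^{-i}|f_iN_i|\ge2^{-i}|a_iN_i|,\qquad0\le i\le k.$$

Newton's formula reads $f=\sum_{i<k}a_iN_i+f_kN_k$. The function $f_k$ takes its values in the range of $f^{(k)}/k!$, so $|f_k|\le|a_k|+C\gamma$. Since $|N_i|\le1$, we get

$$1=\|f\|_1\le\sum_{i\le k}|a_i|+C\gamma.$$

For small $\gamma$, some $|a_i|$ is thus at least $1/(2k+2)$. Monic polynomials of degree at most $k$ have $\mathbb L^1$ norm bounded below. We may therefore take $P=N_i/\|N_i\|_1$. $\square$

*Proof of Lemma 5.1.* Suppose that $\nu_j\ge y$ on $Q\in\mathcal D_j$, that is, $m_1(Q)\le|Q|/y^2$. Let $f$ attain $m_1(Q)$. For every smooth $\chi$ with compact support in the interior of $Q$, we have $\chi f\in W^{s,\pi}(\Omega)$ and $\chi f/v\in\mathbb L^2$. Hence the set $E=\{x\in Q:|f(x)|\ge1/2\}$ is contained in $U$ up to a null set.

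By (4), $|E|\ge c_0|Q|$, and we also have $\int_Ev^{-2}\le4|Q|/y^2$. Markov's inequality shows that $v\ge(c_0/8)^{1/2}y$ on a subset of $E$ of measure at least $c_0|Q|/2$. Summing over these cubes proves the first assertion.

For the second, let $f$ belong to the countable family that defines $U$. Let $Q_j(x)$ be the cube of $\mathcal D_j$ containing $x$. By Property 2.1(a), $[f]_{Q_j(x)}^\pi/|Q_j(x)|$ is a nonnegative supermartingale, so it is bounded for almost every $x$. Consequently,

$$b_{Q_j(x)}(f)=2^{-js}\Big(\frac{[f]_{Q_j(x)}^\pi}{|Q_j(x)|}\Big)^{1/\pi}\longrightarrow0\quad\text{a.e.}$$

By Lebesgue's differentiation theorem, the means of $|f|$ and $f^2/v^2$ over $Q_j(x)$ tend almost everywhere to $|f(x)|$ and $f(x)^2/v(x)^2$. At almost every point where $f(x)\ne0$, the function $f/\|f\|_{1,Q_j(x)}$ thus belongs to $\mathcal K_1(Q_j(x))$ for all large $j$. This gives

$$\limsup_j\frac{m_1(Q_j(x))}{|Q_j(x)|}\le v(x)^{-2}$$

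for almost every $x\in U$, as required. $\square$
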